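# How Finite Is Lift-and-Project? The worst-case number of cuts under convex normalizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lexicographic Lift-and-Project (L&P) algorithm for programs with $p$ binary variables is known to be finite for large classes of convex normalizations. We ask how many cuts it can generate, and how this number depends on the normalization. We consider convex bodies constraining the cut coefficients, the multipliers, or both.

If the bodies are invariant under sign changes, as the usual norms are, the number of cuts is at most doubly exponential. For every such normalization it is also at least doubly exponential, on a fixed family of programs with bounded integer coefficients, when ties among optimal solutions are broken unfavourably. For centrally symmetric bodies the number of cuts is at most a tower of exponentials of height $p$. A specially constructed family of ellipsoids attains this height, without any ties.

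**Keywords:** Lift-and-Project, normalization, cutting planes, worst-case complexity, 0-1 programming.

**AMS Subject classification:** 90C11, 90C60, 90C25.

## 1. Introduction and Motivation

We are concerned with the mixed 0-1 program

$$\min\{c^\top x:\ Ax\ge b,\ x\ge 0,\ x_j\in\{0,1\},\ j=1,\dots,p\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$. Balas, Ceria and Cornuéjols [1] proved that (1) can be solved with finitely many L&P cuts, provided the disjunctions are chosen lexicographically. Each cut is a most violated element of a cone of valid inequalities, truncated by a *normalization*.

The normalizations in [1] are polyhedral. Soares [14] allowed any norm of the cut coefficients, and Rey and Sagastizábal [12] allowed convex bodies that also involve the multipliers. The effect of the normalization on an individual cut has since been studied at length; see [5, 8, 9, 11].

The finiteness proof in [12] rests on an angle $\theta_\Sigma$ that measures the roundness of the normalization set $\Sigma$. It gives no count of the cuts. A similar quantity governs the rate of convergence of Fenchel cuts [4], and [12, Remark 5.7] suggests that a version optimized over all scalar products might be more informative for L&P cuts. This leads to our question:

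*How many cuts can the algorithm generate, and which properties of the normalization decide this number?*

The closest earlier results we know concern the length of cutting-plane proofs. Dash [6] proved exponential lower bounds for proofs using L&P cuts. That approach cannot go beyond one exponential. Indeed, for a pure 0-1 program, L&P cuts simulate Branch-and-Bound, so a proof with at most $2^{n+1}$ cuts always exists; see [6] and [2, Theorem 2.1].

We show that the algorithm can be far slower, and that different classes of normalizations have very different worst cases. Put $D_0:=n+2m+2$, and define towers by $E_0(t):=t$ and $E_{j+1}(t):=2^{E_j(t)}$. In the setting of Section 2, where the right-hand side of the cut is not normalized, we obtain the following bounds on the number of cuts.

| Normalization sets | Upper bound, for all runs | Lower bound, with $n,m=O(p)$ |
|---|---|---|
| invariant under sign changes | $(6D_0)^{(3n+4)^p}$ | $2^{2^{\Omega(p)}}$, for every such normalization and some run |
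| $1/\cos\theta_\Sigma$ polynomial in the dimension | $D_0^{(O(n))^p}$ | as above, for the Euclidean ball |
| centrally symmetric | $E_p(5D_0)$ | $E_p(p-2)$, for one family of ellipsoids and every run |
| arbitrary | finite | no bound in terms of (1) alone |

The first row includes the $\ell_1$ and $\ell_\infty$ normalizations of [1] and the standard normalization by the sum of the multipliers.

The second and third rows bear on the suggestion in [12]. The plain angle $\theta_\Sigma$ does control the worst case. By contrast, a quantity invariant under linear changes of coordinates takes the same value on all ellipsoids of a given dimension. It therefore cannot distinguish a doubly exponential worst case from a tower.

Section 2 describes the algorithm, and Section 3 derives the upper bounds from duality. The two lower bounds are proved in Sections 4 and 5. Example 5.3 accounts for the last row of the table.

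### 1.1. Notation and a counting lemma

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\sigma_C$ for the support function of $C$. For a compact convex set $C$ with $0\in\operatorname{int}C$, we use two parameters.

- $\kappa(C)$ is the least $\kappa$ such that $rB\subseteq C\subseteq\kappa rB$ for some $r>0$, where $B$ is the Euclidean unit ball. In the notation of [12], $\kappa(C)=1/\cos\theta_C$.
- $\rho(C)$ is the least $\rho\ge1$ such that $-C\subseteq\rho C$. Thus $\rho(C)=1$ means that $C$ is centrally symmetric.

The following bound is standard.

**Lemma 1.1.** *$H$ affine functions on $\mathbb R^d$ realize at most $(2H+1)^d$ sign vectors in $\{-,0,+\}^H$.*

*Proof.* Let $F(H,d)$ be the maximum number. The points with a given sign vector form a convex set. A further nonconstant function divides this set into at most three parts, and divides it only if its zero hyperplane meets it. Hence $F(H,d)\le F(H-1,d)+2F(H-1,d-1)$. Induction from $F(0,d)=F(H,0)=1$ gives the bound. $\square$

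## 2. The algorithm and its normalizations

We assume throughout that (1) is feasible, and that $K^1:=\{x\ge0:Ax\ge b\}$ is bounded and satisfies $x_j\le1$ for $j\le p$.

Let $K=\{x\ge0:\tilde Ax\ge\tilde b\}\subseteq K^1$ be given by $\tilde m$ rows, and put

$$P_j(K):=\operatorname{conv}\{x\in K:x_j\in\{0,1\}\}.$$

Collect the cut coefficients and the multipliers in the vector

$$u=(\alpha,\mu^0,\mu^1,\mu_0^0,\mu_0^1)\in\mathbb R^D,\qquad D:=n+2\tilde m+2,$$

and define the slack vector

$$s(u,\beta):=\begin{pmatrix}\alpha-\tilde A^\top\mu^0+\mu_0^0e_j\\ \alpha-\tilde A^\top\mu^1-\mu_0^1e_j\\ \tilde b^\top\mu^0-\beta\\ \tilde b^\top\mu^1+\mu_0^1-\beta\end{pmatrix}\in\mathbb R^{2n+2}.\tag{2}$$

As in [12], the cone $\Pi_j^*(K)$ consists of the pairs $(u,\beta)$ with $s(u,\beta)\ge0$ and nonnegative multipliers. The corresponding inequalities $\alpha^\top x\ge\beta$ describe $P_j(K)$ [1, Theorem 2.10]. Note that $D\ge n+4\ge5$.

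A *normalization* assigns to each size $(n,\tilde m)$ a set

$$\Sigma=\{u\in\mathbb R^D:u_I\in C\},$$

where $I\subseteq\{1,\dots,D\}$ is nonempty and $C\subset\mathbb R^I$ is compact and convex, with $0\in\operatorname{int}C$. Taking $I=\{1,\dots,D\}$ gives the sets of the Convex case of [12].

We call $\Sigma$ *absolute* if it is invariant under changing the sign of any coordinate. A normalization is absolute if all its sets are. Examples are:

- the $\ell_1$, $\ell_2$ and $\ell_\infty$ balls in $\alpha$;
- the standard normalization, which is the $\ell_1$ ball in the multipliers;
- the $\ell_1$ ball in $(\mu_0^0,\mu_0^1)$;
- diagonal ellipsoids, such as the one in [12, Example 5.8].

A *$j$-cut* is a cut obtained from the disjunction on $x_j$. At iteration $k$, the polytope $K_j^k$ is given by the rows of (1), followed by all $i$-cuts generated so far with $i\le j$, in order of generation.

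**L&P algorithm** [1, 12]. Start with $k=1$.

1. Choose an optimal vertex $x^k$ of $\min\{c^\top x:x\in K^k\}$. Stop if it is feasible for (1).
2. Let $j\le p$ be the largest index with $0<x_j^k<1$. Choose an optimal solution of the cut generation problem
$$\max\{\beta-\alpha^\top x^k:\ (u,\beta)\in\Pi_j^*(K_{j-1}^k),\ u\in\Sigma\},\tag{3}$$
and denote its cut by $(\alpha^k,\beta^k)$.
3. Append the row ${\alpha^k}^\top x\ge\beta^k$ to obtain $K^{k+1}$, increase $k$, and repeat.

A *run* is a sequence of choices allowed by these rules.

**Assumption 2.1.** Each problem (3) has an optimal solution.

This assumption is in force throughout. It holds by compactness when $I$ consists of all the coordinates, or of those of $\alpha$. It also holds when $C$ is a polytope and $I$ includes $\mu_0^0$, because (3) is then a linear program whose objective is at most $\mu_0^0$.

The choice of $j$ ensures that $x^k\notin P_j(K_{j-1}^k)$; see the proof of [1, Theorem 3.1]. Since $0\in\operatorname{int}\Sigma$, the optimal value of (3) is therefore positive.

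**Remark 2.2.** We always take $\beta^k$ from the optimal solution of (3). In their Convex case, Rey and Sagastizábal instead set $\beta^k={\alpha^k}^\top\hat x$ for a dual solution $\hat x$. The two rules agree when only $\alpha$ is normalized. Otherwise their rule may fail to cut off $x^k$ [12, Example 5.8], whereas the optimal $\beta$ always does.

## 3. Upper bounds from duality

The dimension of (3) grows with the number of earlier cuts. However, its optimality conditions can be expressed through a linear map of only $3n+2$ variables. For $y=(y^0,y^1,y_0^0,y_0^1)\in\mathbb R^{2n+2}$, put

$$V(x,y):=\big(y^0+y^1-x,\ \ \tilde by_0^0-\tilde Ay^0,\ \ \tilde by_0^1-\tilde Ay^1,\ \ y_j^0,\ \ y_0^1-y_j^1\big)\in\mathbb R^D.$$

Expanding (2) shows that, whenever $y_0^0+y_0^1=1$,

$$\beta-\alpha^\top x=V(x,y)^\top u-y^\top s(u,\beta)\quad\text{for all }(u,\beta).\tag{4}$$

**Lemma 3.1.** *Let $(u,\beta)$ solve (3), with value $h>0$. There exist $y\ge0$ with $y_0^0+y_0^1=1$, and $w\in\mathbb R^D$ vanishing outside $I$, such that:*

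*(a) $y^\top s(u,\beta)=0$;*

*(b) $w$ and $V(x^k,y)$ agree on the coordinates of $\alpha$ and on the support of $u$;*

*(c) $w^\top u=\sigma_\Sigma(w)=h$.*

*Proof.* The origin lies in the polyhedral cone of (3) and in the interior of $\Sigma\times\mathbb R$. The normal cone to their intersection is thus the sum of their normal cones [13, Theorem 23.8]. Consequently, for all $(u',\beta')$,

$$\beta'-\alpha'^\top x^k=w^\top u'-y^\top s(u',\beta')-\nu^\top u'.$$

Here $w$ is normal to $\Sigma$ at $u$, the vector $y\ge0$ satisfies (a), and $\nu\ge0$ is supported on multipliers that vanish in $u$. In particular, $w$ vanishes outside $I$.

The coefficient of $\beta'$ gives $y_0^0+y_0^1=1$. Comparison with (4) gives $V(x^k,y)=w-\nu$, and hence (b). Evaluation at $(u,\beta)$ gives (c). $\square$

A *phase* of a run is the set of all iterations that use one given index $j$ and one given system for $K_{j-1}^k$.

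**Theorem 3.2.** *In a phase with normalization set $\Sigma\subseteq\mathbb R^D$, the number of iterations is at most*

*(i) $(6D)^{3n+2}$, if $\Sigma$ is absolute;*

*(ii) $(18\,\kappa(C)\,D^{3/2})^{3n+2}$;*

*(iii) $(8\rho(C)+4)^D$.*

*Proof.* For an iteration $k$ of the phase, let $u_k,h_k,y_k,w_k$ be as in Lemma 3.1, and put $v_k:=V(x^k,y_k)$.

Let $i<k$ be iterations of the phase such that $y_i$ and $y_k$ have the same support. Then $y_k^\top s(u_i,\beta^i)=0$. Since $x^k$ satisfies the $i$-th cut, (4) yields

$$v_k^\top u_i\le0.\tag{5}$$

(i) The point $u_i$ maximizes $w_i^\top u$ over a set invariant under sign changes. Hence $(w_i)_l(u_i)_l\ge0$ for every coordinate $l$. By Lemma 3.1, the products $(v_i)_l(u_i)_l$ are then nonnegative and sum to $h_i>0$.

If $(v_k,y_k)$ had the same sign vector as $(v_i,y_i)$, we would get $v_k^\top u_i>0$, contrary to (5). So the iterations give distinct sign vectors of $D+2n+2$ linear forms on $\mathbb R^{3n+2}$. Lemma 1.1 gives the bound.

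(ii) Let $rB\subseteq C\subseteq\kappa rB$ with $\kappa=\kappa(C)$. Then $\|w_i\|\le h_i/r$ and $\|(u_i)_I\|\le\kappa r$. The scaled vector $\bar v_i:=rv_i/h_i$ satisfies $\bar v_i^\top u_i=r$. On the support of $u_i$, its entries lie in $[-1,1]$, and those outside $I$ vanish.

Put $G:=\lceil2\kappa\sqrt D\rceil$. Consider the coordinates of $y$ together with the affine functions

$$V_l(x,y)-g/G,\qquad l=1,\dots,D,\quad g=-G,\dots,G.$$

Suppose they have the same signs at $r(x^i,y_i)/h_i$ and at $r(x^k,y_k)/h_k$, where $i<k$. On the support of $u_i$, the vectors $\bar v_i$ and $\bar v_k$ then differ by at most $1/G$ in each entry, and they agree outside $I$. Therefore

$$\bar v_k^\top u_i\ge r-\frac{\sqrt D\,\kappa r}{G}\ge\frac r2>0,$$

contrary to (5). The number $H$ of functions satisfies $2H+1\le D(4G+6)\le18\kappa D^{3/2}$, and Lemma 1.1 applies.

(iii) Group the iterations by the support of $y_k$ and the support of the multipliers in $u_k$. There are at most $2^{2n+2\tilde m+4}\le4^D$ groups. For $i<k$ in one group, Lemma 3.1(b) and (5) give $w_k^\top u_i=v_k^\top u_i\le0$. Hence

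$$w_k^\top(u_k-u_i)\ge\sigma_\Sigma(w_k)>0,$$

so $(u_k-u_i)_I\notin\operatorname{int}C$.

Let $\rho=\rho(C)$ and $C_0:=C\cap(-C)$, so that $C\subseteq\rho C_0$. Within a group, the sets $(u_k)_I+\frac12C_0$ have disjoint interiors and lie in $(\rho+\frac12)C_0$. Comparing volumes, a group has at most $(2\rho+1)^D$ members. $\square$

Part (iii) is the packing idea of [4, 12, 14], with Euclidean angles replaced by distances measured by $C$ itself. Parts (i) and (ii) avoid packing in $\mathbb R^D$, and this removes the number of rows from the exponent.

**Corollary 3.3.** *Every run is finite. Its number of cuts is at most*

*(i) $(6D_0)^{(3n+4)^p}$, if the normalization is absolute;*

*(ii) $D_0^{((a+4)(3n+2))^p}$, if $\kappa(C)\le D^a$ for all sizes, with $a\ge0$;*

*(iii) $E_p(5\rho D_0)$, if $\rho(C)\le\rho$ for all sizes.*

*Proof.* Let $m_j$ be $m$ plus the total number of $i$-cuts with $i\le j$, and put $D_j:=n+2m_j+2$. The system for $K_{j-1}^k$ changes only when an $i$-cut with $i<j$ is added. So there are at most $1+m_{j-1}-m\le m_{j-1}$ phases with index $j$, each of dimension at most $D_{j-1}$. Finiteness follows by induction on $j$.

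If $T(D)$ is a nondecreasing bound on the length of a phase, then

$$D_j\le D_{j-1}+2m_{j-1}T(D_{j-1})\le2D_{j-1}T(D_{j-1}).$$

Using $D_{j-1}\ge5$, the three cases give respectively

$$6D_j\le(6D_{j-1})^{3n+4},\qquad D_j\le D_{j-1}^{(a+4)(3n+2)},\qquad 5\rho D_j\le2^{5\rho D_{j-1}}.$$

For the last of these, note that $10\rho D(12\rho)^D\le\rho^{D+1}32^D\le32^{\rho D}$ when $D\ge5$. Iterating $p$ times proves the bounds. $\square$

## 4. Absolute normalizations

One family of programs is bad for all absolute normalizations at once.

**Theorem 4.1.** *Let $p=2q+1$ with $q\ge1$. There is a program (1) with $n=10p$, $m\le35p$, $c=0$ and integer data in $[-4,4]$ such that, for every absolute normalization, some run generates at least*

$$2^{2^q-1}-35p$$

*cuts. The same is true when all $10p$ variables are declared binary and suitably numbered.*

**Remark 4.2.** The idea is as follows. A convex hull has a slice containing two independent copies of a polyhedral relation, and linear equations can compose these copies. Two binary variables therefore suffice to square a relation. Repeated squaring is a classical device in lower bounds for quantifier elimination [7, 15], and the relation we square is a reflection relation in the sense of [3, 10].

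The remaining task is to make the algorithm take each convex hull *before* it uses the subsequent equations, whatever the absolute normalization. This is achieved by the sign pattern (S) below.

### 4.1. The programs

Define $R\subseteq[0,1]^2\times[0,1]^2$ as the set of pairs $(f,g)$ with

$$4g_1-2f_1=4g_2-f_2,\qquad f_1\le2g_1\le2-f_1.\tag{6}$$

For $t=1,\dots,p$, block $t$ consists of the variables $z^t=(x_t,f^t,g^t)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$ and $\bar z^t\in\mathbb R^5$. The variable $x_t$ is binary. The first 19 rows of the block are

$$z^t\ge0,\qquad\bar z^t\ge0,\qquad-z^t-\bar z^t\ge-\mathbf 1,\qquad x_t\mathbf 1-(f^t,g^t)\ge0.\tag{7}$$

The remaining rows encode a condition $(\mathrm C_t)$, to be imposed when $x_t=1$.

- For $t=1$: the pair $(f^1,g^1)$ satisfies (6).
- For even $t$: $x_{t-1}=1$, $f^t=f^{t-1}$ and $g^t=g^{t-1}$.
- For odd $t\ge3$:
$$x_{t-2}=1,\quad 2x_{t-1}=1,\quad g^{t-1}=f^{t-2}-f^{t-1},\quad f^t=2f^{t-1},\quad g^t=2g^{t-2}-2g^{t-1}.$$

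Write $(\mathrm C_t)$ as at most 16 inequalities $a^\top z^{<t}+d^\top(f^t,g^t)\ge a_0$, where $z^{<t}=(z^1,\dots,z^{t-1})$. Split $a=a^+-a^-$ into positive and negative parts. For each such inequality, add to block $t$ the row

$$(a^+)^\top z^{<t}+(a^-)^\top\bar z^{<t}+d^\top(f^t,g^t)-(a_0+\mathbf 1^\top a^-)\,x_t\ge0.\tag{8}$$

The size and the coefficients are as stated in Theorem 4.1. The origin is feasible, and all variables lie in $[0,1]$. Moreover:

**(S)** *Each row of block $t$ involves only blocks $1,\dots,t$, has nonnegative coefficients on blocks $1,\dots,t-1$, and has a nonpositive right-hand side.*

Starting from $W_0:=\mathbb R^0$, let $X_t$ be the set of points of $W_{t-1}\times\mathbb R^{10}$ that satisfy the rows of block $t$, and put $W_t:=P_t(X_t)$.

**Lemma 4.3.** *The polytope $W_p$ has more than $2^{2^q-1}$ facets.*

*Proof.* Let $F_t$ be the face of $W_t$ on which $\bar z^i=\mathbf 1-z^i$ for all $i\le t$. We regard it as a polytope in the variables $z$. On this face the rows (8) reduce to $(\mathrm C_t)$ when $x_t=1$. When $x_t=0$, (7) forces $z^t=0$, and (8) holds automatically. Hence

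$$F_t=\operatorname{conv}\Big((F_{t-1}\times\{0\})\ \cup\ \{(z,1,f,g):z\in F_{t-1},\ (f,g)\in[0,1]^4,\ (\mathrm C_t)\}\Big).\tag{9}$$

Let $Y_t$ be the set of values of $(f^t,g^t)$ on $F_t\cap\{x_t=1\}$. Then $Y_1=R$.

Let $t<p$ be odd. By (9), the points of $F_{t+1}$ with $x_t=1$ and $x_{t+1}=\frac12$ are exactly the midpoints of pairs $(z',1,f',g')$ and $(z'',0)$. Here $z',z''$ are arbitrary points of $F_t\cap\{x_t=1\}$, with last blocks $(1,f',g')$ and $(1,f'',g'')$. At such a midpoint,

$$(f^{t+1},g^{t+1})=\tfrac12(f',g'),\qquad(f^t,g^t)=\tfrac12(f'+f'',\,g'+g'').$$

The last three equations of $(\mathrm C_{t+2})$ thus read $g'=f''$, $f^{t+2}=f'$ and $g^{t+2}=g''$. So $Y_{t+2}$ is the composition of the relation $Y_t$ with itself, and $Y_p$ is the $2^q$-fold composition of $R$.

By (6), a pair $(f,g)\in[0,1]^4$ lies in $R$ if and only if $g$ is on the segment between

$$\varphi_0(f):=(f_1/2,\ f_2/4)\quad\text{and}\quad\varphi_1(f):=(1-f_1/2,\ 1-f_1+f_2/4).$$

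These affine maps preserve the parabola $\{(\tau,\tau^2)\}$, on which they act by $\tau\mapsto\tau/2$ and $\tau\mapsto1-\tau/2$. Put

$$\Delta_k:=\operatorname{conv}\{(\tau,\tau^2):\tau\in2^{-k}\mathbb Z\cap[0,1]\}.$$

Since $R$ is convex, it maps $\{0\}$ onto $\Delta_0$, and it maps $\Delta_k$ onto $\operatorname{conv}(\varphi_0(\Delta_k)\cup\varphi_1(\Delta_k))=\Delta_{k+1}$. Therefore the face $\{f=0\}$ of $Y_p$ is the polygon $\Delta_{2^q-1}$, which has $2^{2^q-1}+1$ edges. A polytope has at least as many facets as any of its faces, so $Y_p$ has at least this many facets.

Finally, the projection of $F_p$ onto $z^p$ is the pyramid $\Gamma:=\operatorname{conv}(\{0\}\cup(\{1\}\times Y_p))$. Let $\Phi$ be a face of $\Gamma$ containing $0$. Its preimage is a face of $F_p$ that contains $F_{p-1}\times\{0\}$, lies in $F_{p-1}\times\Phi$, and projects onto $\Phi$. The preimage thus has dimension $\dim F_{p-1}+\dim\Phi$.

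Apply this to $\Gamma$ itself and to its facets through $0$. It follows that distinct facets of $Y_p$ give distinct facets of $F_p$. Since $F_p$ is a face of $W_p$, the lemma follows. $\square$

### 4.2. The run

*Proof of Theorem 4.1.* We construct a run in $p$ stages. At the end of stage $t$, the following will hold:

> All cuts are $i$-cuts with $i\le t$. They involve only blocks $1,\dots,t$, and together with the rows of these blocks they describe $W_t$.

Suppose that stage $t-1$ is complete, and call the blocks $t+1,\dots,p$ *later*. By (S), $X_t\times\{0\}$ is the face of $K_{t-1}^k$ on which the later variables vanish.

**Claim 1.** *If the later variables vanish at $x^k$ and $0<x_t^k<1$, then (3) has an optimal solution whose cut involves no later variable and is valid for $W_t$.*

The algorithm selects $j=t$. Take any optimal solution of (3). Set to zero the coordinates of $\alpha$ on later variables, and all multipliers of later rows.

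In (2), the slacks indexed by later variables become zero, because the remaining rows do not involve those variables. By (S), none of the other slacks decreases. So the new point is in the cone.

The new point also satisfies the normalization, since a convex set invariant under sign changes is closed under setting coordinates to zero. The objective value is unchanged, since $x^k$ vanishes on the later variables. Thus the new point is optimal. Its cut is valid for $P_t(K_{t-1}^k)\supseteq W_t\times\{0\}$, which proves the claim.

**Claim 2.** *Stage $t$ can be completed.*

Let $X$ be the intersection of $X_t$ with the $t$-cuts added so far, all chosen as in Claim 1. Then $W_t\subseteq X\subseteq X_t$, and $X\times\{0\}$ is a face of $K^k$.

As long as $X$ has a vertex with fractional $x_t$, extend it by zeros and take it as $x^k$. This is a vertex of $K^k$, and it is optimal because $c=0$. Add the cut given by Claim 1.

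By Theorem 3.2 this process ends. All vertices of $X$ then lie in $X_t$ and have $x_t\in\{0,1\}$. Hence $X=W_t$, which proves the claim.

After stage $p$, the $m\le35p$ rows and the cuts describe $W_p$. Every facet needs its own inequality, so Lemma 4.3 gives the bound.

For the pure 0-1 version, number the variables so that $x_1,\dots,x_p$ come last, in this order. During stage $t$ the fractional variable of largest index is still $x_t$, so the same choices are allowed. $\square$

On these programs, Theorem 4.1 and Corollary 3.3(i) place the longest run of every absolute normalization between $2^{2^{\Omega(p)}}$ and $2^{2^{O(p\log p)}}$.

**Remark 4.4.** The proof uses the freedom to choose $x^k$. The freedom to choose the cut matters much less.

For the $\ell_1$ or $\ell_2$ ball in $\alpha$, and for the Euclidean ball in $u$, *every* optimal cut is as in Claim 1. Otherwise the modified solution would have $u\in\operatorname{int}\Sigma$ and could be scaled up.

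When $C$ is a polytope, the solution can be taken basic, as required in [1]. Indeed, the optimal solutions with zero multipliers on later rows form a nonempty face of the feasible set of (3). On this face the later coordinates of $\alpha$ are nonnegative, so setting them to zero gives a nonempty face again. That face has a vertex, because the feasible set contains no line.

## 5. Ellipsoidal normalizations

For $p\ge1$, consider the pure 0-1 program that minimizes $-\mathbf 1^\top x$ subject to

$$\begin{aligned}
&\text{(a)}\ \ -3x_1\ge-2,\\
&\text{(b)}\ \ x_{i+1}-x_i\ge0, &&\text{(c)}\ \ 2x_i-x_{i+1}\ge0 &&(1\le i<p),\\
&\text{(d)}\ \ -x_i\ge-1, &&\text{(e)}\ \ x_i\ge0 &&(1\le i\le p).
\end{aligned}\tag{10}$$

Here $n=p$, $m=4p-1$ and $D_0=9p$. The program is trivial: $P_1(K^1)=\{0\}$, and the Euclidean norm on $\alpha$ solves it with one cut.

**Theorem 5.1.** *There is a normalization consisting of ellipsoids in $\mathbb R^D$ centred at the origin such that, for every $p\ge2$, every run on (10) generates at least $E_p(p-2)$ cuts. In each of the first $E_p(p-2)$ iterations, both the linear program and problem (3) have a unique optimal solution.*

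By Corollary 3.3(iii), no centrally symmetric normalization generates more than $E_p(45p)$ cuts on (10). The two towers have the same height.

The proof uses the multipliers of old, redundant cuts as auxiliary nonnegative variables. With $2r+1$ such variables, a thin ellipsoid can imitate a polygon with more than $2^r$ vertices. The algorithm then visits $2^r$ of them in turn, as Newton's method does at a double root. The next lemma isolates this mechanism. Its description of the polygon follows the reflection technique of [3, 10].

**Lemma 5.2.** *Let $r\ge1$ and $N:=2^r$. There is a positive definite quadratic form $\psi$ in $\omega=(Y,Z,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{2r+1}$ with the following property. Starting from $t_0:=1$, for $k=0,\dots,N-1$ the problem*

$$\max\{t_kY-Z/2:\ \xi\ge0,\ \psi(\omega)\le1\}\tag{11}$$

*has a unique solution $\omega_k=(Y_k,Z_k,\xi_k)$. This solution satisfies $\psi(\omega_k)=1$ and $Y_k>0$, and the next parameter $t_{k+1}:=Z_k/(2Y_k)$ satisfies*

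$$|t_{k+1}-2^{-k-1}|<2^{-N}/4.\tag{12}$$

*Proof.* Put $\gamma_k:=(2^k,1,2^{-k})$, and let $\Gamma_i\subset\mathbb R^3$ be the cone generated by the $\gamma_k$ with $0\le k<2^i$. For $i\ge1$, define

$$c_i:=2^i-1,\qquad g_i(v):=2^{c_i}v_3-v_1,\qquad d_i:=(1,0,-2^{-c_i}).$$

For $0\le k<2^{i-1}$ we have $g_i(\gamma_k)>0$ and $\gamma_k+g_i(\gamma_k)d_i=\gamma_{c_i-k}$. It follows that

$$\Gamma_i=\{v+\theta d_i:\ v\in\Gamma_{i-1},\ 0\le\theta\le g_i(v)\}.\tag{13}$$

Indeed, the right-hand side is a convex cone containing the generators of $\Gamma_i$. Each of its points lies between $v$ and $v+g_i(v)d_i$, and both of these are in $\Gamma_i$.

Write $\xi=(\theta_0,\theta_1,\theta_1',\dots,\theta_r,\theta_r')$ and $v^i(\xi):=\theta_0\gamma_0+\sum_{l=1}^i\theta_ld_l$. Let $X(\xi)$ be the first coordinate of $v^r(\xi)$. Let $L$ be the subspace of all $\omega$ such that $(Y,Z)$ are the last two coordinates of $v^r(\xi)$ and

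$$\theta_i+\theta_i'=g_i(v^{i-1}(\xi)),\qquad i=1,\dots,r.$$

By (13), $v^r(\xi)$ ranges over $\Gamma_r$ as $\omega$ ranges over $L\cap\{\xi\ge0\}$. Hence the set

$$\Omega:=\{\omega\in L:\ \xi\ge0,\ |X(\xi)|\le1\}$$

projects, in the $(Y,Z)$-plane, onto the polygon

$$\operatorname{conv}\big(\{0\}\cup\{(2^{-k},4^{-k}):0\le k<N\}\big).$$

The set $\Omega$ is bounded: we have $\theta_0=Y\le1$, and the equations bound $\theta_i,\theta_i'$ successively. For $0\le k<N$, the identity

$$2^{-k}\tau-\tfrac12\tau^2=\tfrac12\big(4^{-k}-(\tau-2^{-k})^2\big)$$

shows that $(2^{-k},4^{-k})$ is the unique maximizer of $2^{-k}Y-Z/2$ on the polygon, and that the maximum is positive.

For $\delta>0$, define the positive definite form

$$\psi_\delta(\omega):=X(\xi)^2+\delta\|\omega\|^2+\delta^{-1}\operatorname{dist}(\omega,L)^2,$$

and let $\Omega_\delta:=\{\omega:\xi\ge0,\ \psi_\delta(\omega)\le1\}$. With $M:=\max_\Omega\|\omega\|$, we have

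$$(1+\delta M^2)^{-1/2}\,\Omega\ \subseteq\ \Omega_\delta\ \subseteq\ \{\omega:\xi\ge0,\ |X(\xi)|\le1,\ \operatorname{dist}(\omega,L)\le\sqrt\delta\}.$$

The closed convex sets on the right have the same recession cone as $\Omega$, so they are compact. They decrease to $\Omega$ as $\delta\to0$. Thus $\Omega_\delta\to\Omega$ in the Hausdorff distance.

Take $\psi=\psi_\delta$, let $\delta\to0$, and argue by induction on $k$. If $t_k\to2^{-k}$, then every limit point of solutions of (11) maximizes $2^{-k}Y-Z/2$ on $\Omega$. Therefore $(Y_k,Z_k)\to(2^{-k},4^{-k})$ and $t_{k+1}\to2^{-k-1}$. For small $\delta$, all $N$ problems thus have a positive value, $Y_k>0$, and (12) holds.

A solution with positive value has $\psi=1$, since otherwise it could be scaled up. Strict convexity of $\psi$ then gives uniqueness. $\square$

*Proof of Theorem 5.1.* Fix $p\ge2$. All the cuts we count will be positive multiples of inequalities $-x_1\ge-\tau$, with $0<\tau<2/3$. We call these cuts, together with row (a), *bound rows*.

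Suppose the tightest bound is $x_1\le\tau$. The relaxation then has a componentwise largest point $x(\tau)$, given by

$$x(\tau)_i=\min\{1,2^{i-1}\tau\}.$$

This point is the unique optimal solution. For $\tau$ in the interval $J_j:=(2^{-j},2^{1-j})$, with $j\le p$, its largest fractional index is $j$. On $J_j$ the map $\tau\mapsto x(\tau)$ is affine.

Put $N_0:=0$ and

$$r_j:=p-1+N_{j-1}/2,\qquad N_j:=2^{r_j}.$$

Each $N_j$ is even, so each $r_j$ is a positive integer. We choose the ellipsoids in $p$ stages, so that stage $j$ generates $N_j$ cuts of index $j$.

At the start of stage $j$, the cuts present are the $N_1+\dots+N_{j-1}$ bound rows from earlier stages, and the tightest bound $\tau_0$ lies in $J_j$. This holds for $j=1$, with $\tau_0=2/3$. Let $(\tilde A,\tilde b)$ be the current system. It is the system used in (3) throughout the stage.

**Claim 1.** *There are multipliers $(\lambda,\lambda_0)\ge0$ and a set $S$ of $2r_j+1$ rows such that*

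$$\tilde A^\top\lambda+\lambda_0e_j=-\mathbf 1,\qquad\tilde b^\top\lambda+\lambda_0\ge1,\qquad\lambda_S=0.\tag{14}$$

A nonnegative combination of the rows (c) and the tightest bound row gives $-x_j\ge-2^{j-1}\tau_0$. Adding $x_j\ge1$ gives $0\ge1-2^{j-1}\tau_0$, whose right-hand side is positive. Multiply this combination by a large number and add all the rows (d). This gives the first two relations in (14).

The rows (b), the rows (e) and all other bound rows are unused. There are at least $2p-1+N_{j-1}=2r_j+1$ of them, which proves the claim.

Now apply Lemma 5.2 with $r=r_j$ and $N=N_j\ge2$. Define $\eta$ and $\tau_*$ by

$$\tau_*+\eta=\tau_0,\qquad\tau_*+\tfrac32\,2^{-N}\eta=2^{-j},$$

and put $\tau_k:=\tau_*+\eta t_k$. Since $\tau_0\in J_j$ and $N\ge2$, we have $0<\eta<\frac85\,2^{-j}$. By (12), the $t_k$ decrease strictly, $t_{N-1}>\frac32\,2^{-N}$, and $\frac34\,2^{-N}<t_N<\frac54\,2^{-N}$. Consequently

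$$\tau_0>\tau_1>\dots>\tau_N,\qquad\tau_0,\dots,\tau_{N-1}\in J_j,\qquad\tau_N\in J_{j+1}.\tag{15}$$

Define a linear map $T:\omega=(Y,Z,\xi)\mapsto u$, depending on a constant $\Lambda>0$, as follows.

- $\alpha=-Ye_1$ and $\mu_0^0=Y$.
- $\mu^0$ equals $Y$ on the rows (b) with $i<j$, equals $\tau_*Y+\eta Z/2$ on the row (d) with $i=1$, and vanishes elsewhere.
- $\mu^1$ equals $\xi$ on $S$ and $\Lambda Y\lambda$ outside $S$, and $\mu_0^1=\Lambda Y\lambda_0$.

For $u=T\omega$ we have $\tilde b^\top\mu^0=-(\tau_*Y+\eta Z/2)$. At $\omega=\omega_k$ this number equals $\beta_k:=-Y_k\tau_{k+1}$.

**Claim 2.** *For large $\Lambda$, all the points $(T\omega_k,\beta_k)$, $0\le k<N$, belong to the cone in (3).*

Their multipliers are nonnegative. The first and third components of (2) are $Y_k\tau_{k+1}e_1$ and $0$. By (14), the second component equals

$$\Lambda Y_k\mathbf 1-Y_ke_1-\tilde A_S^\top\xi_k,$$

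and the fourth is at least $\Lambda Y_k+\tilde b_S^\top\xi_k$. Since every $Y_k$ is positive, a single large $\Lambda$ makes these nonnegative for all $k$. This proves the claim, and we fix such a $\Lambda$.

**Claim 3.** *There is an ellipsoid $\Sigma$ centred at the origin such that, for $0\le k<N$, problem (3) at $x(\tau_k)$ has the unique solution $(T\omega_k,\beta_k)$.*

Since $x(\cdot)$ is affine on $J_j$, there are linear forms $\hat Y,\hat Z$ on $\mathbb R^D$ such that

$$\tilde b^\top\mu^0-\alpha^\top x(\tau_*+\eta t)=\eta\big(t\hat Y(u)-\hat Z(u)/2\big)\quad\text{whenever }\tau_*+\eta t\in J_j.\tag{16}$$

Put $\pi u:=(\hat Y(u),\hat Z(u),\mu_S^1)$. For $u=T\omega$, the left-hand side of (16) is $\eta(tY-Z/2)$, and $\mu_S^1=\xi$. Hence $\pi T\omega=\omega$. Define

$$\Sigma:=\{u\in\mathbb R^D:\ \psi(\pi u)+\|u-T\pi u\|^2\le1\}.$$

This quadratic form vanishes only at $u=0$, so $\Sigma$ is an ellipsoid.

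Let $(u,\beta)$ be feasible in (3) at $x(\tau_k)$. Then $\beta\le\tilde b^\top\mu^0$, and $\pi u$ is feasible in (11). By (16), the objective value of $(u,\beta)$ is at most $\eta$ times the value of (11).

Equality requires $\beta=\tilde b^\top\mu^0$ and $\pi u=\omega_k$. Since $\psi(\omega_k)=1$, the definition of $\Sigma$ then forces $u=T\omega_k$. Conversely, $(T\omega_k,\beta_k)$ is feasible by Claim 2 and attains the bound. This proves the claim.

With this ellipsoid, the cut generated at $x(\tau_k)$ is $-Y_kx_1\ge-Y_k\tau_{k+1}$, and the next iterate is $x(\tau_{k+1})$. By (15), the algorithm generates $N_j$ cuts of index $j$, with all choices unique. If $j<p$, it then reaches the starting situation of stage $j+1$.

Different stages use systems with different numbers of rows, and different values of $p$ give different $n$. So at most one ellipsoid has been assigned to each size $(n,\tilde m)$. Assigning the Euclidean ball to the remaining sizes gives one normalization that serves all $p\ge2$.

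Finally, $N_1=2E_1(p-2)$ and $N_{j+1}\ge2\cdot2^{N_j/2}$. By induction, $N_p\ge2E_p(p-2)$. $\square$

The next example shows that the restriction on asymmetry in Corollary 3.3(iii) cannot be dropped.

**Example 5.3.** Take (10) with $p=1$, fix any $N$, and let $\tau_k:=\frac23\,2^{-k}$. The construction of Claims 1 and 2, with $\xi=0$, gives points $(u_l,\beta_l)\in\Pi_1^*(K^1)$, $0\le l<N$, with

$$\alpha=-2^{-l},\qquad\beta_l=b^\top\mu^0=-4^{-l}/3.$$

Let $\Sigma$ be the convex hull of these $u_l$ and of a small cube centred at the origin.

At $x=\tau_k$, the objective of (3) is at most the linear form $b^\top\mu^0-\alpha\tau_k$. The value of this form at $u_l$ is $\frac13\big(4^{-k}-(2^{-l}-2^{-k})^2\big)$. If the cube is small enough, then for each $k<N$ its unique maximizer on $\Sigma$ is $u_k$. The cut is therefore $x\le\tau_{k+1}$.

Thus one fixed program in one variable takes at least $N$ cuts, with $N$ arbitrary.

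## 6. Concluding Remarks

Within the class of normalizations studied here, the worst case of the lexicographic L&P algorithm falls into three regimes. Invariance under sign changes, or a polynomial bound on $1/\cos\theta_\Sigma$, keeps the number of cuts doubly exponential. Central symmetry alone allows a tower of height $p$. Without any restriction on the shape, no bound in terms of the program exists.

The two lower bounds have different scopes. Theorem 4.1 applies to every absolute normalization, but it relies on the choice among optimal vertices. We have not determined whether an absolute normalization can be doubly exponential when every relaxation has a unique optimum.

Theorem 5.1 needs no ties, but its ellipsoids are tailored to (10). By Corollary 3.3(ii), their condition numbers cannot be polynomially bounded. Normalizations that constrain $\beta$, and hyperplane normalizations in $\alpha$, are outside our setting.
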